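\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{An Open Set of Smooth Bayesian Games without $\epsilon$-equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}

We construct a two player Bayesian game with finitely many actions, a state uniformly distributed on the unit square, and polynomial signals and payoffs, such that for some $\epsilon>0$ no nearby game has a measurable ex ante $\epsilon$-equilibrium. The signals may be perturbed in $C^1$, the payoffs uniformly, and the prior in total variation. If instead the state has a density on an interval, generic real valued $C^1$ signals admit approximate equilibria for all bounded payoffs with finitely many actions. For information defined by two smooth expanding maps of a torus we give an exact criterion: all games in which influence runs in one direction along the maps have approximate equilibria if and only if the pair of maps is not strongly ergodic.

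{\bf Key words}: Bayesian games, equilibrium existence, expanding maps, strong ergodicity

\section{Introduction}

A finite game always has an equilibrium, and it is common to treat a game with a continuum of states as a limit of finite ones. One may concede that exact equilibria can be lost in the limit and still expect, for every $\epsilon>0$, measurable strategies from which no player can gain more than $\epsilon$ in expectation. Such strategies form a {\em Harsanyi $\epsilon$-equilibrium}. Is this expectation justified in the ordinary kind of model, where the state is a finite list of real numbers and each player observes a smooth function of it?

Bayesian games were introduced by J. Harsanyi (1967). P. Milgrom and R. Weber (1985) obtained equilibria when the joint distribution of the signals is absolutely continuous with respect to the product of its marginals. Without that condition, R. Simon (2003) found a game with no measurable equilibrium, and Z. Hellman (2014) found one in which no measurable strategies are nearly optimal at every signal. Z. Hellman and Y. J. Levy (2017) related such failures to the common knowledge relation.

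The first game without Harsanyi $\epsilon$-equilibria is due to R. Simon and G. Tomkowicz (2018). It has three players, and its state is a labelling of the infinite binary tree by independent bits. The proof uses that the two shifts of a labelling are independent copies of the whole. Smooth maps of a manifold with a smooth prior cannot behave in this way. The later work of Batu, Simon and Tomkowicz (2021) and Simon and Tomkowicz (2022), on finitely additive versions of the problem, also takes place on shift spaces.

In the positive direction, Simon and Tomkowicz observed that approximate equilibria can be obtained from a {\em firewall}, a small set on which optimality is abandoned. Hellman and Levy (2022) proved existence for purely atomic games with a hyperfinite common knowledge relation. This leaves two questions. Is non-existence confined to infinite dimensional or exactly tuned information? And are firewalls necessary for a general existence theorem?

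We answer the first question in the negative. On the cube $[0,1]^d$, for every $d\ge2$, there is a two player polynomial game with a whole neighbourhood of games lacking $\epsilon$-equilibria, for one fixed $\epsilon$ (Theorem 3). The neighbourhood allows all small $C^1$ changes of the signal maps, and hence of the information sets. Among information structures defined by two expanding maps of the $d$-dimensional torus, $d\geq 2$, those supporting such a game form an open and dense set (Theorem 2). The dimension cannot be lowered: if the state has a density on an interval, generic real valued $C^1$ signals admit approximate equilibria for all payoffs (Theorem 5).

We answer the second question for smooth expanding maps and {\em downward} games, in which, as in the example of Simon and Tomkowicz, incentives at a point depend only on behaviour along its forward orbit. All downward games have approximate equilibria if and only if there are arbitrarily small firewalls, and this holds if and only if the maps are not strongly ergodic (Theorem 4). The last condition means that there are events of probability bounded away from $0$ and $1$ which both players can recognise with arbitrarily small probability of error.

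Throughout, action sets are finite and payoffs are bounded. The action sets in our examples are large, and we do not compute $\epsilon$. Our perturbations keep the state space fixed. Adding independent noise with a density to the signals would restore the condition of Milgrom and Weber.

Parity rules, and the use of twin points to suppress mixing, come from Simon and Tomkowicz (2018, 2022). We replace their independence argument by one in which the spatial scale varies continuously. In form it resembles the overlap gap argument of Gamarnik and Sudan (2017). The payoffs of Lemma 1 are arithmetic gadgets of the kind used by Daskalakis, Goldberg and Papadimitriou (2009). That the action of derivatives on covectors can force a stable spectral gap was shown for volume preserving diffeomorphisms by DeWitt and Dolgopyat (2025). We prove the version of this principle that we need.

The second section defines the games. The third shows that strong ergodicity prevents $\epsilon$-equilibria, and the fourth derives the open sets of examples. The fifth contains the existence results, and the sixth poses open questions.

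\section{The Games}

A game has a standard Borel space of states with a common prior. Each of finitely many players has a Borel signal map, a finite set of actions, and a Borel payoff function of the state and the actions, with values in $[0,1]$. A strategy is a Borel function from signals to mixed actions. The {\em regret} of a player at a strategy profile is the supremum of the expected gains from changing strategy. An $\epsilon$-equilibrium is a profile at which no regret exceeds $\epsilon$. We will often use the following observation.

$(*)$ The regrets at any profile change by at most $2\delta$ if the signals are altered on a set of probability $\delta$, or the prior is altered by $\delta$ in total variation, or the payoffs are altered by an amount whose maximum over the actions has expectation at most $\delta$.

Let $X=\R^d/\Z^d$, with Lebesgue measure $m$. A $C^1$ map $T_1:X\to X$ is {\em expanding} if $|DT_1(x)v|>|v|$ for all $x$ and all $v\ne0$. A {\em pair} means a pair $T=(T_1,T_2)$ of expanding maps, and smooth means $C^\infty$. Let $T_0$ be the identity.

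A {\em game on $T$} has the state space $\{0,1,2\}\times X$, with the uniform prior, and two players $G$ and $R$. At the state $(j,x)$, Player $G$ observes $x$ and Player $R$ observes $T_jx$. Neither is told $j$. All information sets are finite. The game is {\em downward} if the payoff of $R$ is constant on the states with $j\ne0$. In that case $R$, on observing $x$, cares only about what $G$ does at the signal $x$, while $G$, on observing $x$, cares about what $R$ does at the signals $x$, $T_1x$ and $T_2x$.

The pair $T$ is {\em strongly ergodic} if for every $\eta>0$ there is a $\delta>0$ such that every Borel $f:X\to[0,1]$ with $\|f\circ T_i-f\|_2<\delta$ for $i=1,2$ is within $\eta$ of a constant in $L^2(m)$. By passing to level sets, it suffices to test indicator functions, which gives the interpretation in the introduction. The pair is {\em stably} strongly ergodic if for every $\eta$ one $\delta$ works for all pairs in some $C^1$ neighbourhood of $T$. The neighbourhood may depend on $\eta$.

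For a word $w=i_1\cdots i_n$ in the letters $1,2$, put $T_w=T_{i_n}\circ\cdots\circ T_{i_1}$. The empty word gives the identity. For a covering map $U$ of $X$ let
$$L_U\varphi(y)=\sum_{Ux=y}\frac{\varphi(x)}{|\det DU(x)|},$$
so that $\int\varphi\,(f\circ U)\,dm=\int (L_U\varphi)f\,dm$. For continuous $\varphi$, the function $L_U\varphi$ varies continuously in the uniform norm as $U$ varies in $C^1$. If $U$ is smooth and expanding, there is a positive continuous function $\rho_U$ with
\begin{equation}\label{rpf}
L_U^n\varphi\ \longrightarrow\ \rho_U\int\varphi\,dm\quad\mbox{uniformly, for every continuous }\varphi
\end{equation}
(Walters 1978). In particular $U$ is ergodic: its invariant measurable functions are constant almost everywhere.

We first show that downward games can enforce equations. Write $[s]=\min(1,\max(0,s))$. A {\em gate} takes numbers $y_1,\dots,y_l$ and returns $[\alpha(x)+\sum_i\beta_i(x)y_i]$, where $\alpha$ and the $\beta_i$ are bounded Borel functions on $X$. A {\em circuit} is a function $\Phi(x,t)$ obtained from the coordinates of $t\in[0,1]^V$ by finitely many successive gates.

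{\bf Lemma 1:} Let $V$ be a finite set of words, $\Phi$ a circuit, and $C\ge1$. There are downward payoffs and a constant $K_0$ with the following property. If $S$ is a pair with $L_{S_i}1\le C$ for $i=1,2$, and the game on $S$ has an $\epsilon$-equilibrium, then some Borel $f:X\to[0,1]$ satisfies
$$\int\big|f(x)-\Phi\big(x,(f(S_vx))_{v\in V}\big)\big|\,dm\le K_0\epsilon .$$

{\bf Proof:} Introduce an unknown function $f_w$ for every word no longer than the longest word of $V$, with the equations $f_{iw}=[f_w\circ S_i]$. Introduce one further unknown and its defining equation for each gate, the inputs of the circuit being the $f_v$. Require $f=f_\emptyset$ to equal the output. This is a finite system
$$f_p=[\ell_p],\qquad \ell_p(x)=\alpha_p(x)+\sum_{q}\sum_{j=0}^2\beta_{pqj}(x)f_q(S_jx).$$
Gates are Lipschitz in their inputs, and composition with $S_i$ has norm at most $C$ on $L^1$. So it suffices to bound $\sum_p\|f_p-[\ell_p]\|_1$ by a multiple of $\epsilon$.

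For every index $p$, Player $G$ chooses a bit $a_p$ and Player $R$ chooses a bit $b_p$. Their payoffs at $(j,x)$ are, respectively,
$$\sum_pa_p\Big(\sum_q\beta_{pqj}(x)b_q+1_{j=0}\,(\alpha_p(x)-b_p)\Big)
\quad\mbox{and}\quad 1_{j=0}\sum_pb_p\big(a_p-\tfrac12\big).$$
Let $g_p$ and $f_p$ be the probabilities of $a_p=1$ and $b_p=1$ as functions of the signal. The expected payoffs are
$$\tfrac13\sum_p\int g_p(\ell_p-f_p)\,dm\quad\mbox{and}\quad\tfrac13\sum_p\int f_p(g_p-\tfrac12)\,dm,$$
so each player can optimise separately for every $p$ and $x$.

Put $\gamma=[\ell_p(x)]-f_p(x)$. If $\gamma>0$, then $\ell_p-f_p\ge\gamma$ and $1-f_p\ge\gamma$. Hence $G$ can increase the first integrand by at least $(1-g_p)\gamma$, and $R$ can increase the second by at least $(g_p-\frac12)\gamma$. If $\gamma<0$, the corresponding bounds are $g_p|\gamma|$ and $(\frac12-g_p)|\gamma|$. In both cases they add up to $|\gamma|/2$. Thus $\sum_p\|f_p-[\ell_p]\|_1\le12\epsilon$. Rescaling the payoffs into $[0,1]$ changes only the constant. \done

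\section{No Harsanyi $\epsilon$-equilibria}

In this section $T$ is a smooth, strongly ergodic pair. The letter $S$ denotes $T$ itself or, if $T$ is stably strongly ergodic, any pair in a $C^1$ neighbourhood of $T$ which we will shrink finitely many times. Fix $\kappa>1$ with $|DS_i(x)v|\ge\kappa|v|$ for all these pairs.

The plan is as follows. A measurable colouring is nearly constant at very small scales, and our rule will prevent it from being nearly constant on all of $X$. So at some scale two neighbouring points disagree with a prescribed small probability $\eta$. By strong ergodicity, the probability that some of their forward images disagree is much larger than $\eta$. A parity rule passes those disagreements back to the two points, which is a contradiction.

Let $Q_r=[-r,r]^d$. Each $S_w$ lifts to a diffeomorphism $\tilde S_w$ of $\R^d$, and for $h\in\R^d$ the formula
$$\tau_{w,h}(x)=\tilde S_w^{-1}(\tilde S_wx+h)$$
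defines a diffeomorphism of $X$ with inverse $\tau_{w,-h}$. It satisfies $S_w\tau_{w,h}x=S_wx+h$ and moves points by at most $\kappa^{-|w|}|h|$. There is a $C\ge1$ such that, for $S=T$, all words $w$ and all $h\in Q_d$,
\begin{equation}\label{dist}
C^{-1}\le|\det D\tau_{w,h}|\le C,\qquad C^{-1}\le L_{S_w}1\le C .
\end{equation}
Indeed, the first quantity is $|\det DT_w(x)|/|\det DT_w(\tau_{w,h}x)|$. Its logarithm is bounded by a geometric series, because the functions $\log|\det DT_i|$ are Lipschitz. The second bound follows because $\tau_{w,h}$ matches the preimages of $y$ with those of $y+h$, and $\int L_{T_w}1\,dm=1$. We double $C$, so that (\ref{dist}) also holds for any given finite set of words once $S$ is close enough to $T$. Set
$$\eta=\frac1{2000\,C^9}.$$

{\bf Lemma 2:} There are a finite set $W$ of words and probability weights $p_w$ on $W$ such that, for all $S$ close enough to $T$, every Borel $g:X\to[0,1]$ with $\int g\,dm=\eta$ satisfies
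$$\int\Big(\sum_{w\in W}p_w\,g\circ S_w\Big)^2dm\le4C^3\eta^2 .$$

{\bf Proof:} Let $\rho$ be a weak cluster point of the Ces\`aro averages of the functions $(\frac12L_{T_1}+\frac12L_{T_2})^n1$. It is fixed by this operator and lies between $C^{-1}$ and $C$. Put $\mu=\rho m$ and
$$\theta=\big\|\tfrac12L_{S_1}\rho+\tfrac12L_{S_2}\rho-\rho\big\|_{L^1(m)}.$$
Approximating $\rho$ in $L^1$ by continuous functions shows that $\theta\to0$ as $S\to T$.

Let $Af=(f+f\circ S_1+f\circ S_2)/3$. For $|f|\le1$ we have $|\int Af\,d\mu-\int f\,d\mu|\le\theta$, and in the norm of $L^2(\mu)$
\begin{equation}\label{energy}
\|Af\|^2+\frac19\sum_{i=1}^2\|f\circ S_i-f\|^2\le\frac13\sum_{j=0}^2\|f\circ S_j\|^2\le\|f\|^2+\theta .
\end{equation}
Summing over $f=g,Ag,\dots,A^{n-1}g$, we see that one of these functions has $\sum_i\|f\circ S_i-f\|^2\le9/n+9\theta$. By strong ergodicity we can choose $n$ and the neighbourhood, independently of $g$, so that this $f$ is within $\eta/2$ of $\int f\,d\mu$.

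Applying (\ref{energy}) repeatedly to $f-\int f\,d\mu$ gives $\|A^ng-\int f\,d\mu\|^2\le\eta^2/4+n\theta$. Also $\int f\,d\mu\le C\eta+n\theta$. For small $\theta$ we obtain $\|A^ng\|\le2C\eta$. Finally $m\le C\mu$, and $A^ng$ has the required form. \done

For a Borel colouring $c:X\to\{0,1\}$, let $\Delta_rc(x)$ be the proportion of $h\in Q_r$ with $c(x+h)\ne c(x)$, and put $D(r)=\int\Delta_rc\,dm$. If $|x-x'|\le r/\sqrt d$, the cubes $x+Q_r$ and $x'+Q_r$ share at least half of their volume. Therefore
\begin{equation}\label{cubes}
|x-x'|\le r/\sqrt d\ \mbox{ and }\ c(x)\ne c(x')\quad\Longrightarrow\quad\Delta_rc(x)+\Delta_rc(x')\ge\tfrac12 .
\end{equation}
The point of the next lemma is that its lower bound is much larger than $\eta$.

{\bf Lemma 3:} Suppose that $0<r\le\frac12$ and $D(r)=\eta$. Choose $y\in X$ and $h\in Q_{dr}$ uniformly and independently. With probability at least $1/(64C^7)$ there is a $w\in W$ with $c(S_wy)\ne c(S_w(y+h))$.

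{\bf Proof:} Put $g=\Delta_rc$, $\varphi_w=\Delta_{dr}(c\circ S_w)$ and $\varphi=\max_{w\in W}\varphi_w$. The probability in question is at least $\int\varphi\,dm$.

Fix $w$. Choose $y\in X$ and $u\in Q_r$ uniformly and independently, put $y'=\tau_{w,u}y$, and let $E$ be the event $c(S_wy)\ne c(S_wy')$. Its conditional probability given $y$ is $g(S_wy)$, so it has probability at least $\eta/C$. Define
$$I={\bf E}\big(\varphi_w(y)1_E\big)=\int\varphi_w\,(g\circ S_w)\,dm,\qquad I'={\bf E}\big(\varphi_w(y')1_E\big).$$
Since $|y-y'|\le\sqrt d\,r$, we may apply (\ref{cubes}) to the colouring $c\circ S_w$ at the scale $dr$. This gives $I+I'\ge\eta/(2C)$. The involution $(y,u)\mapsto(y',-u)$ preserves $E$ and has Jacobian at most $C$, so $I'\le CI$. Hence $I\ge\eta/(4C^2)$.

Average over $w$, and use the Cauchy--Schwarz inequality, Lemma 2 and $\varphi^2\le\varphi$:
$$\frac{\eta^2}{16C^4}\le\Big(\int\varphi\sum_wp_w\,g\circ S_w\,dm\Big)^2\le4C^3\eta^2\int\varphi\,dm .$$
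This is the asserted bound. \done

We now define the rule. Choose an integer $K\ge4C|W|^2/\eta$. A {\em label} consists of a number $k\in\{1,\dots,K\}$ and bits $z_*$ and $z_w$, $w\in W$. Let $M$ be the number of labels. Cut $X$ into $M$ equal slabs according to the first coordinate and give each slab a different label. This defines functions $k(x)$, $z_*(x)$ and $z_w(x)$. Choose $N$, and then shrink the neighbourhood, so that:

(a) $\kappa^N\ge d^2$;

(b) the points within $d^{3/2}\kappa^{-N}$ of the boundary of a slab have measure at most $\eta$;

(c) conditional on $S_1^Nx=y$, for any $y$, each label has probability between $1/(2M)$ and $2/M$.

The conditional probability of a slab $B$ is $L_{S_1}^N1_B(y)/L_{S_1}^N1(y)$. So (c) follows from (\ref{rpf}) by bounding $1_B$ above and below by continuous functions. The points with a common image under $S_1^N$ play the part of the twins of Simon and Tomkowicz. Our {\em parity rule} is
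\begin{equation}\label{parity}
c(x)=z_*(x)+\sum_{w\in W}z_w(x)\,c(S_wS_1^Nx)\pmod2 .
\end{equation}

{\bf Lemma 4:} No Borel colouring satisfies (\ref{parity}) outside a set of measure at most $\eta$.

{\bf Proof:} Suppose that $c$ does. Given $S_1^Nx$, the right side of (\ref{parity}) takes each value for half of the labels. By (c), both colours have measure at least $\frac14-\eta$. Thus
$$D(\tfrac12)=2\,m(c=0)\,m(c=1)>\eta.$$
Translation is continuous in $L^1$, so $D$ is continuous and $D(r)\to0$ as $r\to0$. Choose $r\le\frac12$ with $D(r)=\eta$.

Choose $x\in X$ and $h\in Q_{dr}$ uniformly and independently. Put $y=S_1^Nx$ and $x'=\tau_{v,h}x$, where $v$ is the word consisting of $N$ ones. Then $S_1^Nx'=y+h$, the density of $x'$ is at most $C$, and by (a)
$$|x-x'|\le\kappa^{-N}d^{3/2}r\le r/\sqrt d .$$
By (\ref{cubes}), the probability that $c(x)\ne c(x')$ is at most $2(1+C)\eta$.

The density of $y$ is at least $1/C$. By Lemma 3, with probability at least $1/(64C^8)$ the vectors $(c(S_wy))_{w\in W}$ and $(c(S_w(y+h)))_{w\in W}$ differ. When they differ, exactly half of the labels assign them different parities. By (c), conditional on $(y,h)$, the label of $x$ is one of these with probability at least $\frac14$. In that event $c(x)\ne c(x')$, unless $x'$ has a different label or the rule fails at $x$ or at $x'$. These exceptions have probability at most $\eta+\eta+C\eta$. Consequently
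$$\frac1{256C^8}\le(3C+4)\eta\le\frac7{2000C^8},$$
which is false. \done

It remains to prevent the players from escaping the rule by mixing. That is the purpose of the number $k(x)$.

{\bf Theorem 1:} If a smooth pair $T$ is strongly ergodic, there are an $\epsilon>0$ and a downward game on $T$, with smooth payoffs, that has no $\epsilon$-equilibrium. If $T$ is stably strongly ergodic, the payoffs and $\epsilon$ can be chosen to work for every pair in a $C^1$ neighbourhood of $T$.

{\bf Proof:} For $t\in[0,1]^W$ define a circuit by
$$\theta_w=[3Kt_w-K-k(x)+1],\qquad s=z_*(x)+\sum_wz_w(x)\theta_w,$$
$$\Phi(x,t)=\Big[\sum_{i=0}^{|W|}(-1)^i[s-i]\Big].$$
If $s$ is an integer, $\Phi$ is its parity. The number $\theta_w$ is $0$ or $1$ unless $t_w$ lies in the interior of the $k(x)$-th of the $K$ equal subintervals of $[\frac13,\frac23]$.

Apply Lemma 1 with the inputs $t_w=f(S_wS_1^Nx)$. An $\epsilon$-equilibrium yields an $f$ with $|f-\Phi|<\frac13$ outside a set of measure at most $\beta=3K_0\epsilon$. The inputs are determined by $S_1^Nx$, and they meet the interiors of at most $|W|$ subintervals. By (c), $\Phi$ is $0$ or $1$ outside a set of measure at most $2|W|/K$. Hence
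$$m\big(\tfrac13\le f\le\tfrac23\big)\le\beta+2|W|/K .$$
Let $c$ be the indicator of $\{f>\frac12\}$. It satisfies (\ref{parity}) wherever $|f-\Phi|<\frac13$ and no input lies in $[\frac13,\frac23]$. By (\ref{dist}), the remaining set has measure at most
$$\beta+C|W|\big(\beta+2|W|/K\big)\le(1+C|W|)\beta+\eta/2 .$$
For small $\epsilon$ this contradicts Lemma 4. Finally, by $(*)$, we can make the payoffs smooth by convolution in $x$, at the cost of halving $\epsilon$. \done

\section{Open sets of games}

We next show that stable strong ergodicity is typical when $d\ge2$. A nearly invariant function that is far from constant must oscillate rapidly, and the directions of oscillation must be respected by both maps.

Let $P$ be the projective space of $\R^d$. A {\em field} is a measurable family $(\nu_x)_{x\in X}$ of probability measures on $P$. It is invariant under $T_i$ if the transpose $DT_i(x)^*$ carries $\nu_{T_ix}$ to $\nu_x$ for almost every $x$. It is {\em invariant} if this holds for both $i=1,2$.

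For real $t$ and smooth $\Psi:X\times P\to\mathbb C$, regarded as a function of $x$ and $\xi\ne0$, put
$$\Op_t(\Psi)f(x)=\sum_{\xi\in\Z^d\setminus\{0\}}\Psi(x,\xi)\,|\xi|^{{\rm i}t}\,\hat f(\xi)\,e^{2\pi{\rm i}\xi\cdot x}.$$
We use three standard facts. The first two belong to the pseudodifferential calculus (Taylor 1981, Chapters II and XI), and the third is due to Tartar (1990) and G\'erard (1991).

(P1) $\Op_t(\Psi)$ is bounded on $L^2$ and on $L^4$, and $\Op_t(\Psi')^*\Op_t(\Psi)-\Op_0(\overline{\Psi'}\Psi)$ is compact on $L^2$.

(P2) For a smooth covering map $U$, define $\Psi^U$ by
$$\Psi^U(x,\xi)|\xi|^{{\rm i}t}=\Psi(Ux,\zeta)|\zeta|^{{\rm i}t},\qquad \xi=DU(x)^*\zeta.$$
Then $f\mapsto(\Op_t(\Psi)f)\circ U-\Op_t(\Psi^U)(f\circ U)$ is compact on $L^2$.

(P3) A sequence tending weakly to zero in $L^2$ has a subsequence $f_k$ with a {\em defect measure}. This is a finite positive measure $\sigma$ on $X\times P$ such that $\langle\Op_0(\Psi)f_k,f_k\rangle\to\int\Psi\,d\sigma$ for every smooth $\Psi$.

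{\bf Lemma 5:} Let $T$ be a smooth pair and let $S^k\to T$ in $C^1$. Let $f_k$ be uniformly bounded real functions of mean zero, with $\|f_k\|_2^2\to b>0$ and $\|f_k\circ S^k_i-f_k\|_2\to0$ for $i=1,2$. Then $f_k\to0$ weakly, and a subsequence has the defect measure $b\int\delta_x\times\nu_x\,dm$ for an invariant field $\nu$ of $T$. In particular, a smooth pair with no invariant field is stably strongly ergodic.

{\bf Proof:} Suppose that $g_k$ is uniformly bounded and $g_k\circ S_1^k-g_k\to0$ in $L^2$. Since $L_{S_1^k}\varphi\to L_{T_1}\varphi$ uniformly for continuous $\varphi$, every weak cluster point of $g_k$ is invariant under $T_1$, and hence constant. Applied to $f_k$ and $f_k^2$, this gives the weak limits $0$ and $b$. So a defect measure $\sigma$ projects to $bm$, and it disintegrates in the stated form.

Fix $i$. We claim that $f_k\circ T_i$ also has the defect measure $\sigma$. Write $S_i^k=T_i\circ\psi_k$, where the diffeomorphisms $\psi_k$ tend to the identity in $C^1$, and let $V_kf=f\circ\psi_k$. Then $f_k\circ T_i-V_k^{-1}f_k\to0$ in $L^2$. In operator norm, $V_k^*-V_k^{-1}\to0$, and the commutator of $V_k$ with multiplication by any continuous function tends to zero.

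Let $\Pi$ be the orthogonal projection of $L^2(X,\R^d)$ onto the closure of the gradients, and let $V_k$ act on each component. Since $\nabla(F\circ\psi_k)=D\psi_k^*\,V_k\nabla F$, we have $\|(1-\Pi)V_k\Pi\|\to0$. The same holds for $V_k^{-1}$, hence for $V_k^*$, and taking adjoints gives $\|\Pi V_k(1-\Pi)\|\to0$. So $V_k$ asymptotically commutes with the matrix entries of $\Pi$, which are the operators $\Op_0(\xi_p\xi_q/|\xi|^2)$. These symbols and the smooth functions of $x$ generate a dense subalgebra of $C(X\times P)$. This proves the claim.

For smooth $\varphi$ and $\Psi$, the claim and (P1), (P2) with $t=0$ now give
$$\int\varphi\,|\Psi^{T_i}|^2d\sigma=\lim_k\int\varphi\,|\Op_0(\Psi)f_k|^2\circ T_i\,dm=\int(L_{T_i}\varphi)\,|\Psi|^2d\sigma .$$
The right side equals $b\int\varphi(x)\int|\Psi(T_ix,\zeta)|^2\,d\nu_{T_ix}(\zeta)\,dm(x)$. As $\varphi$ and $\Psi$ are arbitrary, the inverse of $DT_i(x)^*$ carries $\nu_x$ to $\nu_{T_ix}$ almost everywhere.

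For the last assertion, a failure of stable strong ergodicity supplies such $S^k$ and $f_k$, after subtracting means and passing to a subsequence. \done

The next two lemmas are standard consequences of the following results (Zimmer 1984, Section 3.2). A real algebraic subgroup of $PGL_d(\R)$ acts on the probability measures on $P$ with locally closed orbits and algebraic stabilisers. By a lemma of Furstenberg, a measure vanishing on all proper projective subspaces has a compact stabiliser.

{\bf Lemma 6:} For a smooth expanding map $T_1$ there is a measurable $g:X\to GL_d(\R)$ such that every field invariant under $T_1$ has the form $\nu_x=g(x)\nu_0$ almost everywhere, for some measure $\nu_0$.

{\bf Proof:} Algebraic subgroups satisfy the descending chain condition. So we can choose a minimal algebraic subgroup $H$ of $PGL_d(\R)$ such that, for some measurable $g$,
$$g(x)^{-1}DT_1(x)^*g(T_1x)\in H\quad\mbox{almost everywhere.}$$
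If $\nu$ is invariant under $T_1$, the $H$-orbit of $g(x)^{-1}\nu_x$ is an invariant function of $x$. Locally closed orbits are separated by countably many invariant Borel sets, so by ergodicity this orbit is constant. Thus $g(x)^{-1}\nu_x=h(x)\nu_0$ with $h:X\to H$ measurable. Replacing $g$ by $gh$ puts the displayed matrices into the stabiliser of $\nu_0$ in $H$. By minimality that stabiliser is $H$, and so $h(x)\nu_0=\nu_0$. \done

{\bf Lemma 7:} For every probability measure $\nu_0$ on $P$ there are non-zero subspaces $V_1,\dots,V_q$ of $\R^d$ of equal dimension, each of positive measure and each equipped with a Euclidean norm, such that every matrix preserving $\nu_0$ permutes these subspaces and maps them to one another by similarities.

{\bf Proof:} Let $V_1$ be a subspace of positive measure and least dimension. Its distinct images under the stabiliser of $\nu_0$ have equal measures and null intersections, so there are finitely many. The matrices preserving both $\nu_0$ and $V_1$ have a relatively compact image in $PGL(V_1)$, by Furstenberg's lemma. They are therefore similarities for some Euclidean norm on $V_1$. Transport this norm to the other images. \done

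{\bf Lemma 8:} Let $d\ge2$ and let $T$ be a smooth pair. There are maps $T_2'$ arbitrarily close to $T_2$ in $C^\infty$ such that $(T_1,T_2')$ has no invariant field.

{\bf Proof:} First, the pairs of matrices $(B_1,B_2)$ preserving a common probability measure on $P$ form a null set. By Lemma 7, either some powers of the two matrices preserve a common non-zero proper subspace, or both preserve a positive definite quadratic form up to scale. For almost every $B_1$, all its powers and its action on quadratic forms have simple eigenvalues. This leaves countably many subspaces and forms up to scale, and each of them allows only a null set of $B_2$.

Take disjoint small balls with centres $x_1,x_2$, and smooth functions $\chi_l$ supported in them and equal to $1$ on smaller balls $U_l$. Put
$$T_2'(x)=T_2(x)+\sum_{l=1}^2\chi_l(x)\big(v_l+M_l(x-x_l)\big),$$
where the entries of the vectors $v_l$ and the matrices $M_l$ are independent and uniform in a small interval around zero. With $g$ from Lemma 6, let
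$$B(x)=g(x)^{-1}DT_2'(x)^*g(T_2'x).$$
For fixed $x\in U_l$ the random pair $(T_2'x,DT_2'(x))$ has a density. Conditioning on $T_2'x$ shows that $B(x)$ has one too. Moreover $B(x)$ and $B(x')$ are independent for $x\in U_1$ and $x'\in U_2$.

By Fubini's theorem, for almost every choice of $T_2'$, the matrices $B(x)$ and $B(x')$ preserve no common measure for almost all $(x,x')\in U_1\times U_2$. But an invariant field $g(x)\nu_0$ would require $B(x)\nu_0=\nu_0$ almost everywhere. \done

{\bf Theorem 2:} Let $d\ge2$. There is a $C^1$ open and dense set of pairs, each of which has a neighbourhood on which some fixed smooth downward payoffs admit no $\epsilon$-equilibrium, for some fixed $\epsilon>0$. Every smooth pair is a $C^\infty$ limit of pairs in this set.

{\bf Proof:} The set of pairs having such a neighbourhood is open. By Lemma 5 and Theorem 1 it contains every smooth pair without an invariant field. Apply Lemma 8 and the density of smooth pairs. \done

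For $d=2$ an explicit member of this set is
$$T_1(x,y)=(2x+2y,\,2y),\qquad T_2(x,y)=(2x,\,2x+2y).$$
Both matrices have least singular value $\sqrt5-1>1$. Both maps preserve $m$, so the average $\int\nu_x\,dm$ of an invariant field would be preserved by both transposed matrices. A shear preserves only the point mass at its fixed direction, and here the two fixed directions differ.

{\bf Theorem 3:} For every $d\ge2$ there is a two player game with finitely many actions, a state uniformly distributed on $[0,1]^d$, polynomial signals with values in $\R^d$, and payoffs polynomial in the state, with the following property. For some $\epsilon,\delta>0$, there is no $\epsilon$-equilibrium in any game on $[0,1]^d$ with the same actions whose signals are within $\delta$ in $C^1$, whose payoffs are uniformly within $\delta$, and whose prior is within $\delta$ in total variation.

{\bf Proof:} Take a smooth pair $T$, payoffs, and a constant $\epsilon_0$ as in Theorem 2. We first allow both signals to vary. Suppose that at $(j,x)$ the players observe $\gamma_j(x)$ and $\sigma_j(x)$, where $\gamma_j$ is $C^1$ close to the identity and $\sigma_j$ is $C^1$ close to $T_j$. Use $\gamma_j(x)$ as the coordinate on $\{j\}\times X$, and relabel the signal of $R$ by the diffeomorphism $\gamma_0\sigma_0^{-1}$. The signals become those of a game on the pair
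$$S_j=\gamma_0\sigma_0^{-1}\sigma_j\gamma_j^{-1},$$
which is close to $T$. The prior and payoffs are close to the original ones. By $(*)$, sufficiently small perturbations of this kind have no $\epsilon_0/2$-equilibrium.

Cut the cube into three equal slabs and identify their interiors affinely with the sets $\{j\}\times(0,1)^d$. Represent the two signals by maps $s_G,s_R$ into $[0,1)^d$. The states in these interiors at which both signals lie in $(0,1)^d$ form an open set $O$ of full measure, on which $s_G$ and $s_R$ are smooth. Choose a smooth function $\chi$ with compact support in $O$, equal to $1$ outside a set of probability $\epsilon_0/8$.

Let $p_G,p_R$ be $C^1$ maps from the cube to $\R^d$ which, on the support of $\chi$, are sufficiently $C^1$ close to $s_G,s_R$. The signals $s_i+\chi(p_i-s_i)$ take values in $[0,1)^d$ and are perturbations of the kind just considered. They agree with $p_i$ where $\chi=1$. By $(*)$, the game with the signals $p_i$ has no $\epsilon_0/4$-equilibrium.

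The condition on $(p_G,p_R)$ is $C^1$ open, and by the Weierstrass theorem it is met by polynomials. Approximate the payoffs in $L^1$ by polynomials with values in $[0,1]$. A last application of $(*)$ covers this approximation and the perturbations of payoffs and prior, with $\epsilon=\epsilon_0/8$. \done

\section{Firewalls and approximate equilibria}

A {\em path} of length $n$ is a sequence $x_0,\dots,x_n$ with $x_{l+1}\in\{T_1x_l,T_2x_l\}$. We call a Borel set $B\subseteq X$ a {\em firewall} if, for some $n$, it meets every path of length $n$.

{\bf Lemma 9:} If $T$ has a firewall $B$, every downward game on $T$ has an $m(B)$-equilibrium.

{\bf Proof:} Let the depth of $x$ be the least $n$ such that every path of length $n$ from $x$ meets $B$. Let both players use fixed actions at signals in $B$, and proceed by induction on the depth. If $x\notin B$, the behaviour at $T_1x$ and $T_2x$ is already determined. The choices of the two players at the signal $x$ then form a finite game depending measurably on $x$. Select a Nash equilibrium of it measurably. A player can now gain only at signals in $B$, and the expected gain is at most $m(B)$. \done

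To find firewalls we build a clock. An expanding map increases frequencies, so multiplying the Fourier coefficients of a nearly invariant function by $|\xi|^{{\rm i}t}$ should give a function whose phase turns in the same sense along every path. A small arc of phases will then be a firewall. To make this work we must use norms adapted to the invariant field.

{\bf Lemma 10:} A smooth pair that is not strongly ergodic has firewalls of arbitrarily small measure.

{\bf Proof:} Take $f_k$, its defect measure $\sigma$ and the field $\nu$ from Lemma 5, with $S^k=T$. Write $\nu_x=g(x)\nu_0$ by Lemma 6. Take $V_1,\dots,V_q$ from Lemma 7 and put $V_l(x)=g(x)V_l$. Transport the norm of $V_l$ to a norm $N_{l,x}$ on $V_l(x)$, scaled so that it induces the same volume on $V_l(x)$ as the standard norm.

For almost every $x$, the matrix $g(x)^{-1}DT_i(x)^*g(T_ix)$ preserves $\nu_0$. Hence $DT_i(x)^*$ maps $V_l(T_ix)$ onto $V_{\pi(l)}(x)$ and multiplies our norms by a factor $e^a$. The permutation $\pi$ depends on $i$ and $x$, and $a$ depends also on $l$. By our scaling, $e^a$ lies between the least and greatest singular values of $DT_i(x)$. So $a\in[a_0,a_1]$ for constants $0<a_0\le a_1$.

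Fix $t$ with $0<t<1/(qa_1)$. Consider the Banach space of bounded sequences in $L^2(m)$ modulo null sequences, with the norm $\limsup_k\|\cdot\|_2$. By (P1) and (P3), the map
$$I(\Psi)=\big(\Op_t(\Psi)f_k\big)_k$$
extends to an isometry of $L^2(\sigma)$ into this space. It has three properties.

First, each sequence $I(\Psi)$ has uniformly integrable squares. For smooth $\Psi$ the sequence is bounded in $L^4$, and uniform integrability passes to limits in the above norm. Second, $I(\varphi\Psi)=\varphi I(\Psi)$ for bounded measurable $\varphi$ on $X$. This is clear for smooth $\varphi$, and it extends by bounded approximation in measure and the first property. Third, $I(\Psi)\circ T_i=I(\Psi^{T_i})$. For smooth $\Psi$ this follows from (P2) and $f_k\circ T_i-f_k\to0$. Both sides are continuous in $\Psi\in L^2(\sigma)$, because $\nu$ is invariant and $L_{T_i}1$ is bounded.

Let $\Psi_l(x,\xi)=(N_{l,x}(\xi)/|\xi|)^{{\rm i}t}$ for $\xi\in V_l(x)$, and let it be zero elsewhere. Then $\Psi_l^{T_i}=e^{-{\rm i}ta}\Psi_{\pi(l)}$. Writing $I(\Psi_l)=(F^l_k)_k$, we obtain
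\begin{equation}\label{clock}
F^l_k\circ T_i-e^{-{\rm i}ta}F_k^{\pi(l)}\ \longrightarrow\ 0\quad\mbox{in }L^2(m).
\end{equation}
Since $\nu_0(V_1)>0$, uniform integrability shows that $F_k^1$ does not tend to zero in measure. Passing to a subsequence, we may assume that each $|F^l_k|$ converges in distribution, and that for some $s>0$ which is an atom of none of the limits, the sets
$$E_k=\{x:\max_l|F_k^l(x)|>s\}$$
have measures tending to some $\gamma>0$. For $x\in E_k$, let $Z_k(x)\in\R/2\pi\Z$ be the sum of the arguments of those $F^l_k(x)$ whose modulus exceeds $s$.

By (\ref{clock}) there are sets $Y_k$ with $m(Y_k)\to0$ such that the following holds for $x\notin Y_k$ and $i=1,2$. The point $x$ is in $E_k$ if and only if $T_ix$ is, and in that case
$$Z_k(x)-Z_k(T_ix)\in[\,ta_0/2,\ 2qta_1\,]\pmod{2\pi}.$$
By averaging, there is a closed arc $J_k$ of length $2qta_1$ whose preimage under $Z_k$ has measure at most $qta_1m(E_k)/\pi$. Let $B_k$ be the union of this preimage with $Y_k$. For large $k$ we have $m(B_k)\le qta_1\gamma$. A path starting in $E_k$ stays there as long as it avoids $B_k$. Its phase turns by at least $ta_0/2$ at each step and cannot jump over $J_k$. So every path from $E_k$ of length greater than $4\pi/(ta_0)$ meets $B_k$.

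It remains to cover most of $X$. The indicators of the $E_k$ are asymptotically invariant, so they converge weakly to $\gamma$, as in the first paragraph of the proof of Lemma 5. Given $L>0$, we can therefore choose successively $\lceil L/\gamma\rceil$ large indices such that the corresponding sets $E_k$ leave uncovered a set of measure at most $2e^{-L}$. The union of that set with the corresponding $B_k$ is a firewall of measure at most
$$2e^{-L}+(L+1)qta_1 .$$
The numbers $q$ and $a_1$ do not depend on $t$. Choose $L$ large and then $t$ small. \done

{\bf Theorem 4:} For a smooth pair $T$ in any dimension $d\ge1$, the following are equivalent:

(i) every downward game on $T$ has an $\epsilon$-equilibrium for every $\epsilon>0$;

(ii) $T$ has firewalls of arbitrarily small measure;

(iii) $T$ is not strongly ergodic.

{\bf Proof:} Theorem 1 shows that (i) implies (iii), Lemma 10 that (iii) implies (ii), and Lemma 9 that (ii) implies (i). \done

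For games that need not be downward we use the following form of the theorem of Hellman and Levy (2022). We include the short argument.

{\bf Lemma 11:} Let a countable amenable group act on a standard $\sigma$-finite measure space, preserving null sets. Suppose that the states of a game form a Borel subset, the prior is absolutely continuous, and every information set is finite and contained in an orbit. Then the game has an $\epsilon$-equilibrium for every $\epsilon>0$.

{\bf Proof:} By Connes, Feldman and Weiss (1981), outside an invariant null set the orbit relation is an increasing union of Borel equivalence relations with finite classes. Choose one of these such that, with probability at least $1-\epsilon/2$, all the information sets of the state lie in its class. If the class is announced to all players, the game splits into finite games, and we select their equilibria measurably. Let each player follow this selection on information sets lying within one class, and use a fixed action elsewhere. The two profiles agree with probability at least $1-\epsilon/2$, and every deviation in the original game is available in the game with announcements. So no regret exceeds $\epsilon$. \done

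{\bf Corollary:} Let $T$ be a pair of linear expanding maps of the two dimensional torus. All games on $T$, downward or not, have $\epsilon$-equilibria for every $\epsilon>0$ if and only if the group $\Gamma$ generated by the two matrices is virtually solvable.

{\bf Proof:} If $\Gamma$ is virtually solvable, apply Lemma 11 to the action of $\Z/3\times(\mathbb Q^2\rtimes\Gamma)$ on $\Z/3\times\R^2$. Conversely, if all games have approximate equilibria, Theorem 1 and Lemma 5 give an invariant field. Its average is preserved by the transposed matrices. By Lemma 7, these permute finitely many lines or are similarities for one Euclidean norm. In both cases $\Gamma$ is virtually solvable. \done

In one dimension the group of affine maps is solvable. This is why Theorem 3 needs $d\ge2$.

{\bf Theorem 5:} For every number $n$ of players there is a dense $G_\delta$ subset of $C^1([0,1],\R)^n$ with the following property. Every game on $[0,1]$ whose signals belong to this subset and whose prior has a density has an $\epsilon$-equilibrium for every $\epsilon>0$.

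{\bf Proof:} By $(*)$ we may assume that the density is bounded. After rescaling it can be absorbed into the payoffs, so let the prior be uniform. By $(*)$ again, it suffices to treat countably many continuous payoff functions and countably many $\epsilon$. Fix one choice of payoffs and one $\epsilon$. By Baire's theorem, it is enough to find a dense open set of signals admitting a $5\epsilon$-equilibrium.

Given $C^1$ signals, approximate their derivatives uniformly by step functions with non-zero values. Integration gives nearby piecewise affine signals $s_i$. Let $Y$ be a finite union of closed intervals which avoids all their corners and has measure greater than $1-\epsilon$. Set the payoffs to zero outside $Y$. The information sets of the $s_i$ are finite and lie in the orbits of a countable group of affine maps of $\R$. By Lemma 11 the modified game has an $\epsilon$-equilibrium. Approximating its strategies in measure, we obtain a $2\epsilon$-equilibrium in continuous strategies.

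Keep these strategies and replace the $s_i$ by signals $s_i'$ that are $C^1$ close to them on $Y$. Let $v_{i,a}(\omega)$ be the gain to Player $i$ at the state $\omega$ from switching to the action $a$. Let $h_{i,a}$ be the density of the image under $s_i'$ of the signed measure $v_{i,a}\,d\omega$ on $Y$. The regret of Player $i$ is $\int\max_ah_{i,a}$. The functions $v_{i,a}$ are continuous on $Y$ and change uniformly little with the signals. Changing variables on each interval of $Y$ shows that $h_{i,a}$ changes little in $L^1$.

So for all $s'$ sufficiently $C^1$ close to $s$ on $Y$, the strategies form a $3\epsilon$-equilibrium of the modified game, and a $5\epsilon$-equilibrium for the original payoffs. This is an open condition on $s'$. Rounding the corners of the $s_i$ outside $Y$ produces signals that satisfy it and are $C^1$ close to the given ones. \done

The exceptional set in Theorem 5 is not empty. On the unit circle let
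$$T_1(z)=z^2,\qquad T_2(z)=g(z^2),\qquad g(z)=\frac{4z+1}{z+4}.$$
Both maps are expanding, as $|g'|\ge\frac35$ on the circle. A sequence of sets asymptotically invariant under $T_1$ and $T_2$ is asymptotically invariant under $g$, and under every rotation whose order is a power of two. These transformations generate a subgroup of $PSL_2(\R)$ with algebraic entries. It is dense, because the rotations form a maximal closed subgroup.

By Boutonnet, Ioana and Salehi Golsefidy (2017, Corollary G), such a group contains a finite set $F$ for which $m(\bigcup_{\gamma\in F}\gamma A)\ge(1+\delta)m(A)$ whenever $m(A)\le\frac12$, with $\delta>0$ fixed. Hence $T$ is strongly ergodic, and Theorem 1 applies. Cut the three circles open, place them end to end, and smooth the signals on a small set. By $(*)$ this gives a game on $[0,1]$ with $C^\infty$ signals and, for some $\epsilon>0$, no $\epsilon$-equilibrium.

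\section{Conclusion: open questions}

Which smooth information structures admit approximate equilibria for all games, downward or not? For smooth pairs, Theorem 4 gives a necessary condition, and the Corollary settles the linear case in two dimensions. Our construction needs many points with the same image, so it does not apply to invertible measure preserving maps. In particular, can two finite groups of rotations of the sphere, generating a dense subgroup, define a game without $\epsilon$-equilibria?

Does Theorem 3 hold with two actions for each player? The payoffs of Lemma 1 are sums of terms involving one bit of each player. So we obtain examples with two actions by letting nature choose indices $p$ and $q$, telling $p$ to Player $G$ and $q$ to Player $R$. Our proof does not show that these examples survive independent perturbations of the signals for the different $(p,q)$.

Finally, does Theorem 5 hold in the $C^2$ topology? Its proof rests on piecewise affine approximation, which is not available there. The M\"obius example above is a natural place to look for a $C^2$ open set of counterexamples with a one dimensional state.

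\section{References}

\begin{description}

\item[Batu, T., Simon, R. S. and Tomkowicz, G. (2021)] A Continuous Paradoxical Colouring Rule Using Group Action, arXiv:2106.02084.

\item[Boutonnet, R., Ioana, A. and Salehi Golsefidy, A. (2017)] Local Spectral Gap in Simple Lie Groups and Applications, {\em Inventiones Mathematicae}, Vol. 208, pp. 715--802.

\item[Connes, A., Feldman, J. and Weiss, B. (1981)] An Amenable Equivalence Relation is Generated by a Single Transformation, {\em Ergodic Theory and Dynamical Systems}, Vol. 1, pp. 431--450.

\item[Daskalakis, C., Goldberg, P. and Papadimitriou, C. (2009)] The Complexity of Computing a Nash Equilibrium, {\em SIAM Journal on Computing}, Vol. 39, pp. 195--259.

\item[DeWitt, J. and Dolgopyat, D. (2025)] Conservative Coexpanding on Average Diffeomorphisms, arXiv:2503.06855.

\item[Gamarnik, D. and Sudan, M. (2017)] Limits of Local Algorithms over Sparse Random Graphs, {\em Annals of Probability}, Vol. 45, pp. 2353--2376.

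\item[G\'erard, P. (1991)] Microlocal Defect Measures, {\em Communications in Partial Differential Equations}, Vol. 16, pp. 1761--1794.

\item[Harsanyi, J. (1967)] Games with Incomplete Information Played by Bayesian Players, {\em Management Science}, Vol. 14, pp. 159--182.

\item[Hellman, Z. (2014)] A Game with No Bayesian Approximate Equilibria, {\em Journal of Economic Theory}, Vol. 153, pp. 138--151.

\item[Hellman, Z. and Levy, Y. J. (2017)] Bayesian Games with a Continuum of States, {\em Theoretical Economics}, Vol. 12, pp. 1089--1120.

\item[Hellman, Z. and Levy, Y. J. (2022)] Equilibria Existence in Bayesian Games: Climbing the Countable Borel Equivalence Relation Hierarchy, {\em Mathematics of Operations Research}, Vol. 47, pp. 367--383.

\item[Milgrom, P. and Weber, R. (1985)] Distributional Strategies for Games with Incomplete Information, {\em Mathematics of Operations Research}, Vol. 10, pp. 619--632.

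\item[Simon, R. S. (2003)] Games of Incomplete Information, Ergodic Theory, and the Measurability of Equilibria, {\em Israel Journal of Mathematics}, Vol. 138, pp. 73--92.

\item[Simon, R. S. and Tomkowicz, G. (2018)] A Bayesian Game without $\epsilon$-equilibria, {\em Israel Journal of Mathematics}, Vol. 227, pp. 215--231; arXiv:1702.02090.

\item[Simon, R. S. and Tomkowicz, G. (2022)] A Measure Theoretic Paradox from a Continuous Colouring Rule, arXiv:2203.11158.

\item[Tartar, L. (1990)] H-measures, a New Approach for Studying Homogenisation, Oscillations and Concentration Effects in Partial Differential Equations, {\em Proceedings of the Royal Society of Edinburgh A}, Vol. 115, pp. 193--230.

\item[Taylor, M. (1981)] {\em Pseudodifferential Operators}, Princeton University Press.

\item[Walters, P. (1978)] Invariant Measures and Equilibrium States for Some Mappings which Expand Distances, {\em Transactions of the American Mathematical Society}, Vol. 236, pp. 121--153.

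\item[Zimmer, R. (1984)] {\em Ergodic Theory and Semisimple Groups}, Birkh\"auser.

\end{description}
\end{document}
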